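# Multiple Alignment Beyond the Center Star Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiple alignment, the elements of $n$ structured data are matched so that the sum of the pairwise costs is small. The center star algorithm approximates the optimum within $2-2/n$. For strings with metric costs, the best polynomial-time ratio known to us is $2-l/n$, for any fixed $l$. In this paper, we give a deterministic polynomial-time algorithm with ratio
$$2-\frac2n-\frac{\gamma_\varepsilon}{L^{\varepsilon}}$$
for every fixed $\varepsilon>0$ and all $n\ge4$, where $L$ bounds the size of each datum and $\gamma_\varepsilon>0$ is a constant. The new saving does not depend on $n$. When $L$ is polynomial in $n$, it raises the margin below $2$ from $O(1/n)$ to $\Omega(n^{-\varepsilon})$. The result holds for a class of morphisms that covers strings and ordered forests of bounded height, with arbitrary pseudo-metric costs. Under the Almost-Exponential Time Hypothesis, $L^{-\varepsilon}$ cannot be replaced by $2^{-(\log L)^{1-\varepsilon}}$.

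## 1 Introduction

Comparing structured data means deciding which of their elements correspond. For two strings, dynamic programming finds the best correspondence. For many strings, the correspondences must be consistent, and minimizing the sum of their costs is NP-hard (Elias 2006).

The center star algorithm aligns every string with one input string and has ratio $2-2/n$ (Gusfield 1993). Theorem 3 of (Shin and Shepard 2020) carries this guarantee over to *morphism-based multiple alignment* (MMA), and it is this theorem that we improve. For strings, aligning small groups optimally gives the ratios $2-3/n$ (Pevzner 1992) and $2-l/n$ for any fixed $l$ (Bafna, Lawler, and Pevzner 1997). Approximation schemes exist for alignments confined to a constant band (Li, Ma, and Wang 2000). Without such restrictions, we know of no earlier polynomial-time guarantee better than $2-l/n$.

Our contributions are: (1) the ratio $2-2/n-\Omega(L^{-\varepsilon})$ for *sequential* morphisms (Theorem 2), which beats $2-l/n$, for any fixed $l$ and $\delta>0$, whenever $n\ge L^\delta$ and $n$ is large; (2) an algorithm that chooses cheap, mutually agreeing paths in many acyclic graphs (Theorem 1); and (3) a reduction showing that the dependence on $L$ is close to the best possible (Theorem 3). Theorem 2 does not cover every system of morphisms, and the exponent of its running time is very large.

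Several tools come from earlier work. The closest is the $N^{\varepsilon}$-approximation of dense constraint satisfaction problems of size $N$ (Manurangsi and Moshkovitz 2015), in particular its relative-entropy proof (Manurangsi and Raghavendra 2017). That proof rounds the relaxation of (Sherali and Adams 1990) by conditioning (Barak, Raghavendra, and Steurer 2011; Raghavendra and Tan 2012). It suffices for a single column, whereas a datum has exponentially many alignments. To handle these, we also use recursive subdivision of paths (Savitch 1970), selection by random priorities (Broder 1997), top-down rounding on trees (Garg, Konjevod, and Ravi 2000), directed information (Massey 1990) and the entropy inequality of (Han 1978).

## 2 The morphism-based framework

### 2.1 Mathematical notations

- $[n]=\{1,\dots,n\}$. In $\mathbb E_i$, $\Pr_{i,j}$ and similar expressions, the indices are independent and uniform on $[n]$.
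- $\mathrm{dist}(u,v)$ is the least cost of a directed path from $u$ to $v$, or $\infty$ if there is none.
- $H$ and $I$ denote entropy and mutual information, in natural units.
- $x^+=\max\{x,0\}$ and $\kappa=1/400$.
- Costs are rational numbers written in binary.

### 2.2 Introductory illustration

Suppose that labels $x$ and $y$ are both aligned with a label $a$ of the center, and let $\psi$ be the cost function. The center star analysis charges $\psi(a,x)+\psi(a,y)$ for this pair. It therefore ignores the *gain*
$$g(a;x,y)=\psi(a,x)+\psi(a,y)-\psi(x,y)\ge0 .$$
In an optimal alignment with a random center, the expected gain is as large as the cost itself. We will recover an $L^{-\varepsilon}$ fraction of it. The alignments with the center are paths in acyclic graphs, so the task is to choose these paths jointly without making them much more expensive.

### 2.3 Data, morphisms, and multiple alignments

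We use the framework of (Shin and Shepard 2020). A datum is a finite set of elements with labels in $\mathscr L$. For data $X,X'$, a nonempty set $\mathcal M_{X,X'}$ of one-to-one partial mappings, called morphisms, is given. Morphisms include the identities and are closed under inverse and composition.

We assume that $\psi$ is a pseudo-metric on $\mathscr L\cup\{\bot\}$, where $\bot$ is the gap. It is part of the input, and we apply it to elements through their labels. For $\mu\in\mathcal M_{X,X'}$, let
$$\Psi(\mu)=\sum_{(x,y)\in\mu}\psi(x,y)+\sum_{x\in X\setminus\mathrm{Dom}(\mu)}\psi(x,\bot)+\sum_{y\in X'\setminus\mathrm{Ran}(\mu)}\psi(\bot,y),$$
and let $d(X,X')$ be the minimum of $\Psi(\mu)$.

> **Morphism-based Multiple Alignment (MMA)**
>
> Given $X_1,\dots,X_n$, find $\mu_{ij}\in\mathcal M_{X_i,X_j}$ minimizing $\sum_{i<j}\Psi(\mu_{ij})$, subject to $\mu_{ij}=\mu_{ji}^{-1}$ and $\mu_{ij}\supseteq\mu_{kj}\circ\mu_{ik}$ for distinct $i,j,k$.

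Throughout, $L\ge2$ and $|X_i|\le L$. A solution partitions the elements into classes of mutually matched elements, called *columns*. Each column meets each datum at most once. A column is *heavy* if it meets more than $2n/3$ data, and *light* otherwise. There are fewer than $2L$ heavy columns, and any three of them meet a common datum.

### 2.4 Sequential morphisms

Some gains occur where the center has a gap. To reach them, we add blank elements to the center.

**Definition 1** *A system of morphisms is* sequential *if, given $X$ with $|X|\le L$, we can compute in polynomial time a datum $Y\supseteq X$ of size $L^{O(1)}$, called a* template*, with the properties below. The elements of $Y$ are called* slots*. Those outside $X$ are* blanks *and have the label $\bot$.*

- **(S1)** *The inclusion $X\to Y$ is a morphism.*
- **(S2)** *For $|X'|\le L$, we can compute in polynomial time a weighted directed acyclic graph with $L^{O(1)}$ vertices. Each source–sink path explicitly represents some $\nu\in\mathcal M_{Y,X'}$ and has weight $\Psi(\nu)$, and every $\nu$ is represented. Some interior vertices carry a tag. The tags on a path representing $\nu$ are the pairs $(s,\nu[s])$, one for each slot $s$, in an order of the slots that depends only on $Y$. Here $\nu[s]$ is the label of $\nu(s)$, or $\bot$ if $\nu(s)$ is undefined.*
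- **(S3)** *For every MMA solution in which $X$ is one of the data, there is an injection of the heavy columns into $Y$ whose induced partial mappings $Y\to X_i$ are morphisms. It sends a column meeting $X$ to its element of $X$, and any other heavy column to a blank.*

By (S1), each morphism from $X$ is also a morphism from $Y$, and each morphism from $Y$ restricts to one from $X$. Neither operation changes $\Psi$.

### 2.5 Examples

A one-to-one partial mapping between ordered forests is *top-down* (Selkow 1977) if it preserves the order of siblings, and any two matched vertices are either both roots or have matched parents. Roots count as siblings. Forests with one level are strings, and their top-down mappings are exactly the order-preserving ones.

**Proposition 1** *Top-down morphisms of ordered forests with a fixed maximum number of levels are sequential. In particular, the morphisms of strings are sequential.*

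Proof. Consider each list of siblings in $X$, including the list of roots and the empty lists of children of vertices above the last permitted level. Into every gap of the list, including its ends, insert $2L$ complete $2L$-ary blank trees reaching the last level. The result $Y$ has size $L^{O(1)}$ and satisfies (S1).

For (S2), use the usual grid of pairs of positions in the parenthesis representations of $Y$ and $X'$. An edge does one of the following:

- It skips a whole subtree of one forest and pays its gap costs.
- It reads an opening parenthesis in both forests and pays for matching the two vertices.
- It reads a closing parenthesis in both forests at no cost.

The source–sink paths describe exactly the top-down mappings. Subdivide the edges so that each slot matched or skipped has its own tagged vertex. The slots then appear in preorder.

For (S3), the elements of a heavy column have the same level. Unless they are roots, their parents lie in one heavy column. Two sibling heavy columns are ordered in the same way by all data that meet both. This order is transitive, because any three heavy columns meet a common datum. Hence the heavy columns form an ordered forest.

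Embed this forest from the top. In a list of siblings, columns meeting $X$ go to their elements of $X$. Each run of other columns goes, in order, to the blanks following the preceding such element, or to the first blanks of the list if there is no such element. A column missing $X$ has no descendant meeting $X$, so its descendants fit into the blank tree below it. □

## 3 Synchronization of Paths

### 3.1 Path Synchronization Problem

> **Path Synchronization (PS)**
>
> We are given directed acyclic graphs $G_1,\dots,G_n$, each with a source, a sink, nonnegative edge costs and at most $V$ vertices, where $V\ge2$. We are also given a symmetric relation $\sim$, holding only between vertices of different graphs, and a rational $\lambda\ge0$. Find source–sink paths $Q=(Q_1,\dots,Q_n)$ maximizing $\mathrm{agr}(Q)-\lambda\,\mathrm{cost}(Q)$, where
> $$\mathrm{agr}(Q)=\mathbb E_{i,j}\,\bigl|\{(u,v)\in Q_i\times Q_j: u\sim v\}\bigr|,\qquad \mathrm{cost}(Q)=\mathbb E_i\,\mathrm{cost}(Q_i).$$

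A *witness of length* $M\ge1$ is a tuple $P$ of source–sink paths, with distinct interior vertices $u_{i,1},\dots,u_{i,M}$ occurring in this order on $P_i$, such that
$$\Pr_{i,j}[u_{i,t}\sim u_{j,t}]\ge\kappa\qquad\text{for every }t\in[M].$$

**Theorem 1** *For every $\eta>0$, there are $C\ge1$ and a deterministic polynomial-time algorithm for PS with the following guarantee. With $K=CV^\eta$, its output $Q$ satisfies*
$$\mathrm{agr}(Q)-\lambda\,\mathrm{cost}(Q)\ \ge\ M/K-\lambda K\,\mathrm{cost}(P)$$
*for every witness $P$ of any length $M$.*

The proof occupies the rest of this section. Fix a witness and let $e=\mathrm{cost}(P)$. The algorithm tries polynomially many parameter values and keeps the best output. We may therefore assume that it knows $M\le V$ and a number $\bar e\in[e,2e]$ that is zero or a power of two.

If $\bar e>0$, replace each edge cost $w$ by $\lfloor wV/\bar e\rfloor$. If $\bar e=0$, delete the edges of positive cost. Costs are now integers, the witness has $\mathrm{cost}(P)\le V$, and
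$$\text{a path of new cost }w\text{ has original cost at most }\bar e\,(w/V+1).\tag{1}$$
We use the new costs until the last step of the proof.

### 3.2 Short codes for paths

Let $B\ge2$ be a constant, to be chosen later, and put $b=2B+1$. Let $h$ be the largest integer with $b^h\le\lceil M/2\rceil$. Then
$$2b^h-1\le M<2b^{h+1},\qquad h\le\frac{\ln V}{\ln b},\qquad B^h\ge\frac{M}{2b\,3^h}.\tag{2}$$
Let $T$ be the complete ordered $B$-ary tree of height $h$, with leaves at height $0$.

Number the vertices of each graph from $0$, and fix a prime $V'\in[V,2V]$. For $\alpha,\beta\in\mathbb Z_{V'}$, give vertex $v$ the *priority* $(\alpha v+\beta)\bmod V'$. Vertices are listed by increasing priority, with ties broken by number. For uniform $\alpha,\beta$, the priorities are uniform and pairwise independent.

**Lemma 1** *Let $\emptyset\ne S'\subseteq S$ be fixed sets of vertices of one graph, and let $N$ be the rank in $S$ of the first element of $S'$. Then $\mathbb E\ln N\le\ln(|S|/|S'|)+5$.*

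Proof. Put $\rho=|S|/|S'|$, and let $z\ge1$. Call a priority small if it is below $\lceil zV'/|S'|\rceil$. By Chebyshev's inequality, $S'$ has no small priority with probability at most $1/z$. The expected number of small priorities in $S$ is at most $2z\rho$. Markov's inequality then gives $\Pr[N>2z^2\rho]\le2/z$. Hence $\mathbb E\,(\ln(N/2\rho))^+\le\int_0^\infty2\exp(-y/2)\,dy=4$. □

A *code* for $G_i$ assigns a *symbol* to every node of $T$, starting at the root. A node has two *flanks* $f,f'$, which are vertices of $G_i$, and a list of *candidates*. The flanks of the root are the source and the sink, and all vertices are its candidates. For another node, of height $j$, the candidates are the vertices $v$ with
$$\mathrm{dist}(f,v)+\mathrm{dist}(v,f')\le3^j(2^k-1),$$
where $k$ is the exponent in the symbol of its parent. There are three kinds of symbols, each with a *charge*.

- **Split**, at an internal node. It consists of an integer *exponent* $k\ge0$, not exceeding the parent's, and candidates $a_0,\dots,a_B$. Each vertex of $f,a_0,\dots,a_B,f'$ must be reachable from the previous one. The $m$-th child has flanks $a_{m-1},a_m$. The charge is $\mathrm{dist}(f,a_0)+\mathrm{dist}(a_B,f')$.
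- **Name**, at a leaf. It consists of a candidate $v\ne f'$, which the leaf *names*. The charge is $\mathrm{dist}(f,v)+\mathrm{dist}(v,f')$, which must be finite.
- **Stop**, at any node. The charge is $\mathrm{dist}(f,f')$. All proper descendants have no flanks and receive Stop with charge $0$.

Concatenating shortest paths turns a code into a source–sink path whose cost is the total charge. This path contains all named vertices. They are distinct, because $v\neq f'$ and the graph is acyclic. By the triangle inequality, every node with flanks satisfies
$$\mathrm{dist}(f,f')\le\text{the total charge in its subtree}.\tag{3}$$

We write symbols with positive integers. A candidate is written as its rank in the candidate list. An exponent is written as $k+1$ at the root and as $k_{\rm parent}-k+1$ elsewhere. Stop uses no integers. The *history* of a node is the sequence of symbols from the root down to that node, and its *weight* is the product of all integers in it. We allow only histories of weight at most $W=V^{C_1}$, for a constant $C_1$ depending on $B$.

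The number of sequences of $m$ positive integers with product at most $W$ is at most $W^2(\sum_{x\ge1}x^{-2})^m\le W^22^m$. Thus a node has at most
$$Z=(h+2)W^2\,2^{(B+2)(h+1)}=V^{O_B(1)}$$
possible histories for each graph, and we can list them in polynomial time.

**Lemma 2** *For a suitable $C_1$, there are $\alpha,\beta$ and codes for $G_1,\dots,G_n$ such that:*

1. *The mean total charge is at most $\Gamma=B\,6^hV$.*
2. *For uniform $i,j$ and a uniform leaf, the leaf names related vertices in $G_i$ and $G_j$ with probability at least $\kappa/2$.*

Proof. Fix $i$, and write $u_t=u_{i,t}$ and $e_i=\mathrm{cost}(P_i)$. Let $u_t$ be the source for $t\le0$ and the sink for $t>M$. For an interval $J=[x,x+b^j]$ with $x\in\mathbb Z$, let $e(J)$ be the cost of $P_i$ between $u_x$ and $u_{x+b^j}$, and put
$$\Sigma(J)=\{v:\mathrm{dist}(u_x,v)+\mathrm{dist}(v,u_{x+b^j})\le3^je(J)\}.$$
This set contains $u_x$. By the triangle inequality, $J\subseteq J'$ implies $\Sigma(J)\subseteq\Sigma(J')$.

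*Construction.* Choose $x_0\in[b^h]$ and $\alpha,\beta$ uniformly, using the same values for all $i$. Give the root the interval $[x_0,x_0+b^h]$. Divide the interval of each internal node into $b$ equal parts. The $B$ even-numbered parts are the intervals of its children, and the $B+1$ odd-numbered parts are its *buffers*. By (2), each leaf has an interval $[t,t+1]$ with $t\in[M]$.

Ignore the weight bound for the moment. At an internal node with interval $J$, let $k$ be the number of binary digits of $e(J)$, with $k=0$ if $e(J)=0$. Thus $e(J)\le2^k-1\le2e(J)$. If the buffers are $J_0,\dots,J_B$, let $a_m$ be the first vertex of $\Sigma(J_m)$. The leaf with interval $[t,t+1]$ names $u_t$. The reachability conditions hold. Also $u_t\neq f'$, since $f'$ is reachable from $u_{t+1}$.

Consider a non-root node of height $j$ with interval $J$, whose parent has interval $J'$. We claim that
$$\Sigma(J)\subseteq\{\text{candidates}\}\subseteq\Sigma(J').\tag{4}$$
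The flanks lie in $\Sigma(J^-)$ and $\Sigma(J^+)$, where $J^\pm$ are the buffers of the parent adjacent to $J$. For $v\in\Sigma(J)$, this gives
$$\mathrm{dist}(f,v)+\mathrm{dist}(v,f')\le3^j\bigl(e(J^-)+e(J)+e(J^+)\bigr)\le3^je(J'),$$
which proves the first inclusion. Reaching $f$ from the left end of $J'$, and the right end of $J'$ from $f'$, costs at most $3^je(J')$ in total. Going from $f$ to $f'$ through a candidate costs at most $2\cdot3^je(J')$. This proves the second inclusion. In particular, all chosen vertices are candidates.

Now enforce the weight bound: on each branch, put Stop at the first node whose weight exceeds $W$.

*Charges.* The same triangle inequalities bound the charge of the node above by $3^je(J')$, whichever kind of symbol it has. The root has charge at most $3^he_i$. Intervals at one height are disjoint, so the total charge is at most $(h+1)B3^he_i\le B6^he_i$. This proves the first assertion for every $x_0,\alpha,\beta$.

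*Weights.* For $0\le j\le h$, let
$$S_j=\sum_{x\in\mathbb Z}\ln|\Sigma([x,x+b^j])|,$$
and let $S_{-1}=0$. By acyclicity, a term vanishes if $x>M$ or $x+b^j\le0$. Hence
$$0\le S_0\le\dots\le S_h\le(M+b^h)\ln V\le3b^{h+1}\ln V .$$

Fix a leaf and a node of height $1\le j<h$ above it. By (4) and Lemma 1, the expected logarithm of the rank of $a_m$, given $x_0$, is at most
$$\ln|\Sigma(J')|-\ln|\Sigma(J_m)|+5 .$$
The difference of logarithms is nonnegative for every integer shift $x_0$. Its sum over all integer shifts is $S_{j+1}-S_{j-1}$. After averaging over $x_0\in[b^h]$, the expected logarithm of the rank is therefore at most
$$(S_{j+1}-S_{j-1})/b^h+5 .$$
This also holds for $j=0<h$, where the rank is at most $|\Sigma(J')|$. The bounds telescope, and their sum over $0\le j<h$ is at most $6b\ln V+5h$.

Each node has at most $B+1$ ranks, and those at the root are at most $V$. The integers describing the exponents on a branch have product at most $4^{k_{\rm root}}\le(2e_i+1)^2$. Averaging also over $i$, the weight of the leaf before truncation satisfies
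$$\mathbb E\ln(\text{weight})\le(B+1)\bigl((6b+1)\ln V+5h\bigr)+2\ln(2V+1)\le C_0\ln V,$$
where $C_0$ depends only on $B$.

Take $C_1=\lceil4C_0/\kappa\rceil$. By Markov's inequality, the leaf is stopped with probability at most $\kappa/4$. It therefore names related vertices in $G_i$ and $G_j$ with probability at least $\kappa-2(\kappa/4)$. Some choice of $x_0,\alpha,\beta$ attains this bound on average over the leaves. □

### 3.3 A linear program and its rounding

Let $q\ge3$ be another constant. For every node $\tau$ and tuple $\mathbf i\in[n]^m$ with $m\le q$, the program has a probability distribution $p_{\tau,\mathbf i}$ on $m$-tuples of histories at $\tau$. The $a$-th history belongs to $G_{i_a}$, and indices may repeat. The constraints are as follows.

- **(a)** Permuting the indices permutes the coordinates of the distribution.
- **(b)** Omitting a coordinate gives the distribution for the shorter tuple.
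- **(c)** Omitting the last symbols gives the distribution at the parent of $\tau$.
- **(d)** The sum over $\tau$ of the expected charge under $p_{\tau,i}$, averaged over $i$, is at most $\Gamma$.
- **(e)** For uniform $i,j$ and a uniform leaf $\ell$, a sample from $p_{\ell,(i,j)}$ names related vertices with probability at least $\kappa/2$.

The program has polynomial size. By Lemma 2, it is feasible for some $\alpha,\beta$, and the algorithm tries them all. Fix a feasible solution. By (a)–(c), we may denote all its marginal and conditional probabilities by $p$.

> **Top-down Rounding with Parameter $r\in\{0,\dots,q-2\}$**
>
> 1. Choose $R\in[n]^r$ uniformly.
> 2. Generate *public* symbols from the root downward. At $\tau$, given the public history $u$ of its parent, draw the new symbols $u'$ from $p_{\tau,R}(\cdot\mid u)$.
> 3. Given the public symbols, generate a code for each $G_i$ independently. The process starts *alive*. Suppose that it reaches $\tau$ alive, with history $a$ at the parent. Using $p=p_{\tau,(R,i)}$, it stays alive with probability
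> $$\min\{1,\ p(u'\mid u,a)/p(u'\mid u)\}$$
> and then draws its symbol $a'$ from $p(\cdot\mid u,u',a)$. Otherwise it *dies* on the subtree of $\tau$, and $\tau$ receives Stop.

At the root, $u$ and $a$ are empty. The probability of drawing $u'$, staying alive and drawing $a'$ is
$$p(u',a'\mid u,a)\cdot\min\{1,\ p(u'\mid u)/p(u'\mid u,a)\}.$$
Multiply these probabilities along a branch, with subscripts indicating depth. The probability of being alive at $\tau$ with public history $u$ and own history $a$ is
$$p(u,a)\,\sigma(u,a),\qquad\text{where}\quad \sigma(u,a)=\prod_t\min\Bigl\{1,\frac{p(u_t\mid u_{<t})}{p(u_t\mid u_{<t},a_{<t})}\Bigr\}\le1.\tag{5}$$
It is zero when $p(u,a)=0$.

**Lemma 3** *For every $r$, the expected mean total charge is at most $(h+2)\Gamma$.*

Proof. By (5) and (d), the nodes where the process is alive contribute at most $\Gamma$. A death at $\tau$ costs the distance between the flanks of $\tau$, or $0$ if it has none. This quantity is determined by the history at the parent. By (5), its expected contribution is at most its expectation under $p$.

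By (c), the distributions $p_{\tau,i}$ for one $i$ are the marginals of a random code. So (3) bounds the last expectation by the expected charge under $p$ in the subtree of $\tau$. Each node lies in at most $h+1$ subtrees. □

**Lemma 4** *For some $r$, a uniform leaf names related vertices in $G_i$ and $G_j$, for uniform $i,j$, with probability at least*
$$\xi=\frac\kappa2\exp\Bigl(-\frac2\kappa\Bigl(2h+3+\frac{2\ln Z}{\ln q-1}\Bigr)\Bigr).$$

Proof. Choose a leaf $\ell$ and $R,i,j$ uniformly, and draw $(U,A,A')$ from $p_{\ell,(R,i,j)}$. All entropies below are conditional on $\ell,R,i,j$. Let $H_m$ be the mean entropy of $p_{\ell,\mathbf i}$ over leaves and $\mathbf i\in[n]^m$. Then $H_0=0$ and $H_1\le\ln Z$. Put
$$F_r=\sum_{t=0}^hI(U_t;A_{<t}\mid U_{<t}),\qquad I_r=I(A;A'\mid U).$$
The chain rule gives
$$F_r=\sum_tH(A_t\mid U_{\le t},A_{<t})-(H_{r+1}-H_r),\qquad I_r=2H_{r+1}-H_r-H_{r+2}.$$

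Consider the $r+1$ symbols $(U_t,A_t)$, conditionally on $(U_{<t},A_{<t})$. The entropies of the individual symbols, each given the other $r$, sum to at most the joint entropy. This is Han's inequality, and it follows from the chain rule. By (a) and the uniform choice of indices, the $r+1$ summands are equal. Summing over $t$, we get
$$\sum_tH(A_t\mid U_{\le t},A_{<t})\le \frac{H_{r+1}}{r+1}.$$
Consequently,
$$\frac{F_r+I_r}{r+2}\le\frac{H_{r+1}}{r+1}-\frac{H_{r+2}}{r+2}.$$
The right-hand sides for $0\le r\le q-2$ sum to at most $\ln Z$. Since $\sum_{r=0}^{q-2}1/(r+2)\ge\ln q-1$, we can fix $r$ with
$$F_r+I_r\le\frac{\ln Z}{\ln q-1}.\tag{6}$$

Define the nonnegative random variable
$$\Xi=-\ln\sigma(U,A)-\ln\sigma(U,A')+\Bigl(\ln\frac{p(A,A'\mid U)}{p(A\mid U)\,p(A'\mid U)}\Bigr)^+ .$$
It is a sum of $2h+3$ terms $(\ln\rho)^+$, where each $\rho$ is a likelihood ratio with $\mathbb E[1/\rho]\le1$. Since $(\ln\rho)^+\le\ln\rho+1/\rho$, we have
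$$\mathbb E\,\Xi\le2F_r+I_r+2h+3.\tag{7}$$

Let $\mathcal E$ be the event that $A$ and $A'$ name related vertices. It implies $i\ne j$, and $\Pr[\mathcal E]\ge\kappa/2$ by (e). For $i\ne j$, the two rounded codes are independent given the public symbols. Moreover, their behavior on the branch to $\ell$ depends only on the public history of $\ell$. By (5), both are alive at $\ell$, with histories $u,a,a'$, with probability
$$p(u)\,p(a\mid u)\,\sigma(u,a)\,p(a'\mid u)\,\sigma(u,a').$$
The probability in the lemma is therefore at least $\mathbb E[\mathbf 1_{\mathcal E}\exp(-\Xi)]$. By Jensen's inequality, this is at least $\Pr[\mathcal E]\exp(-\mathbb E\,\Xi/\Pr[\mathcal E])$. Now apply (6) and (7). □

### 3.4 Proof of Theorem 1

Put $\lambda'=\lambda\bar e/V$. Define the *score* of the rounded codes as the mean over $i,j$ of the number of leaves naming related vertices, minus $\lambda'$ times the mean total charge. By Lemmas 3 and 4, for some $r$ and $R$ the expected score is at least
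$$B^h\xi-\lambda'(h+2)\Gamma.\tag{8}$$

We remove the randomness as follows. Try all $r$ and $R$. Given the public symbols, the expected score is a sum over nodes, and each term depends only on the public history of its node. These terms are computable in polynomial time, by propagating the probabilities of the at most $Z$ histories of each graph down the branch. Dynamic programming on $T$, over public histories of positive probability, finds public symbols that maximize the conditional expectation.

For these public symbols, let $x_i(v)$ be the probability that $v$ is named in $G_i$, and let $y_i$ be the expected total charge. Both are computable in the same way. Distinct leaves name distinct vertices, and the codes are independent. Hence
$$\mathbb E_{i,j}\sum_{\substack{u\in G_i,\ v\in G_j\\ u\sim v}}x_i(u)x_j(v)-\lambda'\,\mathbb E_i\,y_i\tag{9}$$
is at least (8).

Expression (9) is affine in each pair $(x_i,y_i)$, with nonnegative coefficients on $x_i$. The random path of the $i$-th code visits $v$ with probability at least $x_i(v)$ and has expected cost $y_i$. So we can replace $(x_i,y_i)$ by the indicator vector and the cost of a single path without decreasing (9). A longest-path computation in $G_i$ finds the best such path. Doing this for $i=1,\dots,n$ yields paths $Q$ for which $\mathrm{agr}(Q)-\lambda'\mathrm{cost}(Q)$ is at least (8).

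Returning to the original costs by (1), and using (2), we obtain
$$\mathrm{agr}(Q)-\lambda\,\mathrm{cost}(Q)\ge\frac{\xi M}{2b\,3^h}-2\lambda e\bigl((h+2)B6^h+1\bigr).$$
Here $h\le\ln V/\ln b$, and the bases of the factors exponential in $h$ do not depend on $B$. Choose $B$ so large that $3^h\exp(4h/\kappa)$ and $(h+2)6^h$ are $O(V^{\eta/2})$. Since $Z=V^{O_B(1)}$, we can then choose $q$ so that $Z^{4/(\kappa(\ln q-1))}\le V^{\eta/2}$. The theorem follows. □

## 4 Morphism-based multiple alignments

### 4.1 Gains in a column

Theorem 1 requires gains that are shared by a constant fraction of the pairs. The triangle inequality provides them.

Let $n\ge4$, and describe a column by its labels $a_1,\dots,a_n$, with $a_i=\bot$ if it misses $X_i$. For $c\in[n]$, let $\theta_c$ be the largest $\theta$ such that $g(a_c;a_i,a_j)\ge\theta$ for at least $\kappa n^2$ ordered pairs with $i\ne j$.

**Lemma 5** *Every column satisfies $\mathbb E_{i,j}\psi(a_i,a_j)\le3\,\mathbb E_c\theta_c$. A light column also satisfies*
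$$\theta_c\ge2\psi(a_c,\bot)\ \text{ for all }c,\qquad \mathbb E_{i,j}\psi(a_i,a_j)\le\mathbb E_c[\theta_c\mathbf 1_{a_c\ne\bot}].$$

Proof. Write $\psi_{ij}=\psi(a_i,a_j)$, $g_c(i,j)=g(a_c;a_i,a_j)$ and $\bar\theta=\mathbb E_c\theta_c$. For all $i,j,k$,
$$2\psi_{ij}=g_i(j,k)+g_j(i,k).\tag{10}$$
If $n\le20$, then $\theta_c$ is the largest gain of a pair with $i\ne j$. Taking $i,j,k$ distinct in (10) gives $2\psi_{ij}\le\theta_i+\theta_j$, which suffices.

For $n>20$, fix $c,c'$ and choose $i,j,k$ uniformly. Each of the inequalities
$$g_c(i,j)\le\theta_c,\quad g_{c'}(i,j)\le\theta_{c'},\quad g_i(j,k)\le\theta_i,\quad g_j(i,k)\le\theta_j$$
fails with probability at most $\kappa+1/n<1/8$. The inequality $\theta_i+\theta_j\le4\bar\theta$ fails with probability at most $1/2$. So some $i,j,k$ satisfy all five. For these, the triangle inequality and (10) give
$$2\psi_{cc'}\le\psi_{ci}+\psi_{ic'}+\psi_{cj}+\psi_{jc'}=g_c(i,j)+g_{c'}(i,j)+2\psi_{ij}\le\theta_c+\theta_{c'}+4\bar\theta .$$
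Averaging over $c,c'$ proves the first assertion.

A light column has at least $\lceil n/3\rceil\ge2$ gaps, and hence at least $n^2/18$ ordered pairs of distinct gaps. Each such pair has gain $2\psi(a_c,\bot)$, which proves the bound on $\theta_c$. The last assertion follows from $\psi_{ij}\le\psi(a_i,\bot)+\psi(a_j,\bot)$. □

### 4.2 Synchronized center star algorithm

> **Synchronized Center Star Algorithm**
>
> **Input:** $X_1,\dots,X_n$. **Output:** a solution of MMA.
>
> **Procedures:** Perform the following for every $c\in[n]$, and return the cheapest solution found.
>
> 1. Build a template $Y$ for $X_c$ and the graphs $G_i$ of (S2) for the $X_i$. Remove vertices unreachable from the source.
> 2. Give an edge $(u,v)$ of weight $w$ the cost $w+\mathrm{dist}(\text{source},u)-\mathrm{dist}(\text{source},v)\ge0$, where distances refer to the weights.
> 3. Take a tuple of source–sink paths of cost zero.
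> 4. For each positive value $\theta$ of $g$ on the input labels and $\bot$, obtain another tuple from Theorem 1 with $\lambda=2/\theta$. Vertices of different graphs are related if their tags are $(s,x)$ and $(s,y)$ for the same slot $s$, and $g(s;x,y)\ge\theta$.
> 5. For each tuple, read off the morphisms $\nu_i\in\mathcal M_{Y,X_i}$ and form $\mu_{ij}=\nu_j\circ\nu_i^{-1}$.

The $\mu_{ij}$ are morphisms, and they satisfy the constraints of MMA because the $\nu_i$ are one-to-one.

**Theorem 2** *Fix a sequential system of morphisms and $\varepsilon>0$. There is $\gamma_\varepsilon>0$ such that the synchronized center star algorithm, with a suitable $\eta$, runs in deterministic polynomial time and has the following guarantee. For every pseudo-metric $\psi$, every $n\ge4$ data of size at most $L$, and an optimal MMA solution $\{\widehat\mu_{ij}\}$,*
$$\sum_{i<j}\Psi(\mu_{ij})\le\Bigl(2-\frac2n-\frac{\gamma_\varepsilon}{L^\varepsilon}\Bigr)\sum_{i<j}\Psi(\widehat\mu_{ij}).$$

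Proof. Theorem 1 is applied at most $n(nL+1)^3$ times, with a common bound $V=L^{O(1)}$. So the running time is polynomial.

Let $\widehat\mu_{cc}$ be the identity, and put
$$\rho=2-\tfrac2n,\qquad D_c=\mathbb E_i\Psi(\widehat\mu_{ci}),\qquad d_c=\mathbb E_i\,d(X_c,X_i),\qquad e_c=D_c-d_c\ge0 .$$
The optimum multiplied by $2/n^2$ is $D=\mathbb E_cD_c$. Let $A$ be the cost of the output multiplied by $2/n^2$.

Fix $c$ and put $\Delta_c=\rho D_c-A$. A path of $G_i$ representing $\nu_i$ has cost $\Psi(\nu_i)-d(X_c,X_i)$. Comparing costs slot by slot gives
$$\Psi(\nu_j\circ\nu_i^{-1})=\Psi(\nu_i)+\Psi(\nu_j)-\sum_{s\in Y}g(s;\nu_i[s],\nu_j[s]).$$
Step 3 therefore gives $A\le\rho d_c$, and so
$$\Delta_c\ge e_c.\tag{11}$$
Likewise, a tuple $Q$ from Step 4 gives $A\le\rho d_c+2\,\mathrm{cost}(Q)-\theta\,\mathrm{agr}(Q)$. By Theorem 1, any witness $P$ of length $M$ for the threshold $\theta$ yields
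$$\Delta_c\ge\theta M/K-2K\,\mathrm{cost}(P).\tag{12}$$

Let $\Theta_c$ be the sum of $\theta_c$ over the optimal columns that meet $X_c$. Let $\Theta'_c$ be the sum over the heavy optimal columns that miss $X_c$. Each sum has at most $2L$ terms. Put $\Lambda=1+\ln(2L)$. If at most $2L$ nonnegative numbers have sum $\Theta>0$, then for some $M$ the $M$-th largest number $\theta$ satisfies
$$\theta M\ge\Theta/\Lambda,\tag{13}$$
because $\sum_{M\le2L}1/M\le\Lambda$. We apply this to two witnesses.

*First witness.* Take $\nu_i=\widehat\mu_{ci}$, viewed as a morphism from $Y$. The corresponding paths have mean cost $e_c$. If $\Theta_c>0$, choose $\theta$ and the $M$ largest terms of $\Theta_c$ by (13). By (S2) and the definition of $\theta_c$, the tagged vertices at the slots of these columns form a witness for $\theta$. By (12),
$$\Delta_c\ge\frac{\Theta_c}{K\Lambda}-2Ke_c .\tag{14}$$

*Second witness.* Take the morphisms $\nu_i$ given by (S3). The restriction of $\nu_i$ to $X_c$ is $\widehat\mu_{ci}$ with the pairs in light columns removed. Removing a pair with labels $a_c,a_i$ raises the cost by
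$$\psi(a_c,\bot)+\psi(\bot,a_i)-\psi(a_c,a_i)\le2\psi(a_c,\bot)\le\theta_c,$$
by Lemma 5. So these paths have mean cost at most $e_c+\Theta_c$. A heavy column missing $X_c$ occupies a blank, whose label is $\bot=a_c$. Applying (13) to $\Theta'_c$, and then (12), gives
$$\Delta_c\ge\frac{\Theta'_c}{K\Lambda}-2K(e_c+\Theta_c).\tag{15}$$
If $\Theta_c=0$ or $\Theta_c'=0$, the corresponding inequality holds trivially by (11).

Inequalities (11) and (14) give $\Theta_c\le3K^2\Lambda\Delta_c$. Then (15) gives $\Theta'_c\le9K^4\Lambda^2\Delta_c$. Summing Lemma 5 over the optimal columns, we obtain
$$D\le3\,\mathbb E_c(\Theta_c+\Theta'_c)\le36K^4\Lambda^2\,\mathbb E_c\Delta_c=36K^4\Lambda^2(\rho D-A).$$
Thus $A\le\bigl(\rho-1/(36K^4\Lambda^2)\bigr)D$. For a sufficiently small constant $\eta$, we have $K^4\Lambda^2=O(L^\varepsilon)$. □

**Corollary 1** *Sum-of-pairs multiple sequence alignment of $n\ge4$ strings of length at most $L$, with pseudo-metric costs, has a deterministic polynomial-time approximation with ratio $2-2/n-\gamma_\varepsilon L^{-\varepsilon}$.*

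Proof. For strings, the template is linearly ordered. Giving each letter outside $\mathrm{Ran}(\nu_i)$ its own column turns the output into an ordinary alignment of the same cost. Conversely, every ordinary alignment is an MMA solution, so the MMA optimum is at most the ordinary optimum. □

## 5 Limits of Approximation

We now show that a much larger saving would give a better algorithm for the densest subgraph problem. The *density* of a set of $k$ vertices is the number of edges it spans divided by $\binom k2$.

**Theorem 3** *Let $G$ be a graph on $[N]$, let $2\le k\le N$, and let $\delta\in[1/N,1/14]$ be rational. Suppose that we have a $(2-14\delta)$-approximation for MMA, or for ordinary multiple alignment, on strings of length $L=625N^{17}$ with metric costs in $\{0,1,2\}$. With it, we can distinguish in polynomial time between (i) $G$ has a $k$-clique and (ii) every $k$ vertices have density at most $\delta^{18}$.*

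Proof. If $k<\delta^{-9}$, then $G$ has no edge in case (ii), and the task is trivial. Otherwise choose a prime $n\in[\delta k,2\delta k]$, so that $n\ge\delta^{-8}$ and $2n\le k$. We build one instance for each coloring $\chi:[N]\to[n]$ in a pairwise independent uniform family of polynomial size, such as the affine maps over $\mathbb F_n$.

Put $z(v)=\sum_{m=1}^4v^m(5N^4)^{m-1}$, so that $0<z(v)\le L/N\le\delta L$. A sum of four values of $z$ determines the first four power sums of the arguments, and hence their multiset.

Let $X_i=(i,1)(i,2)\cdots(i,L)$. For $i\neq j$, call the letters $(i,x)$ and $(j,y)$ *adjacent* if $x-y=z(v)-z(w)$ for an edge $vw$ of $G$ with $\chi(v)=i$ and $\chi(w)=j$. Adjacent letters have distance $1$, and other distinct letters have distance $2$. Every letter has distance $1$ from $\bot$. This is a metric. The cost of a solution is $2L\binom n2$ minus the number of matched adjacent pairs.

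In case (i), Chebyshev's inequality shows that a given color misses the clique with probability at most $n/k\le2\delta$. So for some $\chi$, at least $(1-2\delta)n$ colors $i$ contain a clique vertex $v_i$. For these colors, place $(i,x)$ in column $x-z(v_i)$, and leave the other strings unmatched. At least a $1-4\delta$ fraction of the pairs of strings then have at least $(1-\delta)L$ adjacent matches. This ordinary alignment costs at most $(1+5\delta)L\binom n2$.

In case (ii), fix any $\chi$ and any column of any solution. Let $F$ be the graph on $[n]$ formed by its adjacent pairs. For each edge $ij$ of $F$, fix an edge $v_{ij}v_{ji}$ of $G$ that certifies the adjacency, with $\chi(v_{ij})=i$. Summing the differences of positions around a 4-cycle $i,j,i',j'$ gives
$$z(v_{ij})+z(v_{ji'})+z(v_{i'j'})+z(v_{j'i})=z(v_{ji})+z(v_{i'j})+z(v_{j'i'})+z(v_{ij'}).$$
The two multisets of vertices coincide. Comparing colors gives $v_{i'j'}=v_{i'j}$ and $v_{j'i'}=v_{j'i}$, so $v_{i'j}v_{j'i}$ is an edge of $G$.

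For fixed $(i,j)$, distinct 4-cycles thus give distinct ordered edges within a set of at most $2n\le k$ vertices. There are at most $\delta^{18}k^2\le\delta^{16}n^2$ of these. Including degenerate walks, $F$ has at most $\delta^{16}n^4+2n^3\le3\delta^8n^4$ closed walks of length four. This number is at least the fourth power of the average degree, so $F$ has at most $\delta^2n^2$ edges.

A column with $m$ letters therefore has at most $\min\{m^2,\delta^2n^2\}\le\delta mn$ adjacent pairs. All columns together have at most $\delta n^2L$, so every solution costs at least $(2-4\delta)L\binom n2$. Since $(2-14\delta)(1+5\delta)<2-4\delta$, the approximation separates the two cases. □

The Almost-Exponential Time Hypothesis states that, for every $\gamma>0$, 3SAT on $m$ variables cannot be decided in time $O(2^{m^{1-\gamma}})$. Under this hypothesis, for every $\varepsilon\in(0,1)$, no polynomial-time algorithm distinguishes $N$-vertex graphs with a $k$-clique from those in which every $k$ vertices have density at most $2^{-(\log N)^{1-\varepsilon}}$ (Manurangsi 2026, Theorem 1).

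**Corollary 2** *Under the Almost-Exponential Time Hypothesis, for every $\varepsilon\in(0,1)$, no polynomial-time algorithm achieves the ratio $2-2^{-(\log L)^{1-\varepsilon}}$ for strings with metric costs.*

Proof. In Theorem 3, take $\delta$ to be a power of two just below $2^{-(\log L)^{1-\varepsilon}}/14$. For large $N$, we have $\delta\ge1/N$ and $\delta^{18}\ge2^{-(\log N)^{1-\varepsilon/2}}$. This contradicts the result quoted above. □

## 6 Future work

The template of Proposition 1 does not have polynomial size for trees of unbounded height, so Theorem 2 remains to be extended to such trees and to general tree mappings. Theorem 3 uses a large alphabet, and it does not determine how large the saving can be for a fixed one. A practical version of the algorithm would also need a much smaller relaxation than that of Section 3.3.
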